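# Lower bounds and acceleration for the DFP-like direction with minimal residual steps on symmetric positive definite equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** The DFP-like search direction of Awwal et al. carries two safeguards, a weight $\mu>1$ and a shift $c>0$. We examine whether this direction can be faster in order than the residual direction. For this purpose the hyperplane projection step is replaced by a derivative-free minimal residual step, and the equation is a symmetric positive definite linear system with least eigenvalue $m$ and condition number $K$. Either safeguard alone prevents acceleration. With a constant $\mu>1$, the worst-case convergence factor is at least $(K-3)/(K+3)$. With $c\ge 3m$ and $K\ge20$, it is at least $(K-1)/(K+1)$ for every constant $\mu>0$. In contrast, the same formula with $c=0$ and $\mu=K^{-3/7}$ reduces the residual by a factor $\varepsilon$ in $O(K^{6/7}\ln(2K)\ln(1/\varepsilon))$ iterations, in every dimension and without periodic restarts. This bound also holds locally for continuously differentiable equations whose Jacobian at the solution is symmetric positive definite. The exponent $6/7$ is not claimed to be sharp.

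**Keywords:** derivative-free method; DFP method; minimal residual step; lower bound; acceleration

**Mathematics Subject Classification:** 65F10, 65H10, 90C53, 90C56

## 1. Introduction

Let $P:\mathbb R^n\to\mathbb R^n$ be a mapping, let $\|\cdot\|$ be the Euclidean norm, and consider the equation $P(u)=0$. The speed of a method for this equation is traditionally measured on the monotone mappings

$$P(u)=A(u-\widehat u),\qquad A=A^T,\qquad 0\prec mI\preceq A\preceq LI,\qquad K:=L/m. \tag{1.1}$$

To reduce the residual by a factor $\varepsilon$, the minimal residual iteration along $-P(u_k)$ needs $O(K\ln(1/\varepsilon))$ steps. The conjugate residual method needs $O(\sqrt K\ln(1/\varepsilon))$ steps [1–3]. We call a method *accelerated* if its iteration count grows as $o(K)$ for fixed $\varepsilon$, uniformly in $n$.

Awwal et al. [4] derived a three-term direction from a modified Davidon–Fletcher–Powell (DFP) update. Write $g_k:=P(u_k)$, $s_{k-1}:=u_k-u_{k-1}$ and $\widehat\gamma_{k-1}:=g_k-g_{k-1}+cs_{k-1}$. Their direction is

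$$q_k=-\mu_k\tau_kg_k-\frac{s_{k-1}^Tg_k}{s_{k-1}^T\widehat\gamma_{k-1}}s_{k-1}+\tau_k\frac{\widehat\gamma_{k-1}^Tg_k}{\|\widehat\gamma_{k-1}\|^2}\widehat\gamma_{k-1},\qquad \tau_k=\frac{\|s_{k-1}\|^2}{s_{k-1}^T\widehat\gamma_{k-1}}. \tag{1.2}$$

They take $c>0$ to protect the denominators and $\mu_k\equiv1+\alpha>1$ to obtain sufficient descent. Combining (1.2) with the projection technique of Solodov and Svaiter [5] gives their method DFDFP, for which they prove global convergence but no rate. They liken the direction to a conjugate gradient direction, which raises the question of whether it can share the speed of one.

Later analyses of projection methods give linear convergence under an error bound [6, 7]. They rely on descent or angle conditions that $-g_k$ also satisfies, so they cannot detect acceleration. With exact minimization of a quadratic objective, the memoryless BFGS method is the conjugate gradient method [8], whereas limited-memory DFP loses finite termination [9]. The conjugate gradient method itself may converge only linearly after a nonstandard first direction [10, 11]. The heavy ball method [12] attains the order $\sqrt K$ with coefficients computed from $m$ and $L$, but its analysis does not apply to (1.2), which is a nonlinear recurrence even for (1.1). We know of no earlier accelerated bound for (1.2).

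In this paper, (1.2) is combined with a minimal residual step. The contributions are the following.

- For (1.1), the choice $c=0$, $\mu_k\equiv K^{-3/7}$ is accelerated, with exponent $6/7$ up to a logarithm (Theorem 2.6). This corresponds to a negative $\alpha$, which [4] excludes from its analysis.
- For (1.1) and $c=0$, an explicit variable weight in $[1/K,K]$ reproduces the conjugate residual method. No choice of the parameters gives smaller residuals (Proposition 2.7).
- If $\mu_k$ is constant, or a continuous function of $\tau_k$, then order $K$ iterations can be necessary whenever $\mu_k$ is bounded away from zero independently of $K$, and also whenever $c\ge3m$ (Theorem 3.1).
- The accelerated bound holds locally for continuously differentiable mappings with a symmetric positive definite Jacobian at the solution (Theorem 4.1).

Section 2 presents the method and the upper bounds. Section 3 gives the lower bounds, Section 4 treats nonlinear equations, and Section 5 concludes.

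## 2. The minimal residual DFP-like method and its convergence results

For $v\ne0$, let $\Pi[v]:=vv^T/\|v\|^2$. Then (1.2) becomes

$$q_k=-\tau_k\big(\mu_kI+\Pi[s_{k-1}]-\Pi[\widehat\gamma_{k-1}]\big)g_k. \tag{2.1}$$

**Remark 2.1.** *DFDFP itself is not accelerated. Take $A=\operatorname{diag}(m,L)$, $\widehat u=0$, no constraints, and $u_0$ on the first axis. The two projectors in (2.1) cancel. For $k\ge1$, an iteration of DFDFP multiplies $u_k$ by $1-\ell t_k(1+\alpha)m/(m+c)$, where $\ell<2$ is the relaxation factor and $t_k$ is at most the initial trial step. With $L$ and the parameters fixed, this factor is $1-O(1/K)$. We therefore give the direction a step that minimizes the residual on (1.1).*

**Algorithm 1: Minimal residual DFP-like method.**

**Input:** $u_0\in\mathbb R^n$, a shift $c\ge0$ and a rule for the weights $\mu_k>0$. Set $k=0$.

**Step 1:** If $g_k=0$, stop.

**Step 2:** Take $q_0:=-g_0$. For $k\ge1$, take $q_k$ from (1.2).

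**Step 3:** Compute $y_k:=P(u_k+q_k)-g_k$. If $g_k^Ty_k=0$, replace $q_k$ by $-g_k$ and recompute $y_k$.

**Step 4:** Put $t_k:=-g_k^Ty_k/\|y_k\|^2$ and $u_{k+1}:=u_k+t_kq_k$. Increase $k$ by one and return to Step 1.

The replacement in Step 3 only prevents a zero step and is needed only in Section 4.

For the rest of this section, $P$ is given by (1.1) and $c=0$. For given weights, rescaling $P$ does not change the iterates, so we take $L=1$ and $m=1/K$. Since $y_k=Aq_k$, we have $g_{k+1}=g_k-\Pi[Aq_k]g_k$. Hence $\widehat\gamma_k^Tg_{k+1}=0$, and the last term of (2.1) vanishes. The remaining direction is of Dai–Liao type [13]. With $d_0:=q_0$ and $d_k:=q_k/(\mu_k\tau_k)$, Algorithm 1 generates a run in the following sense.

**Definition 2.2.** *A run starts from vectors $d_0\neq0$ and $g_1$ with $g_1^TAd_0=0$. For $k\ge1$, as long as $g_k\ne0$, it continues by*

$$d_k=-g_k+\beta_kd_{k-1},\qquad \beta_k=-\theta_k\frac{g_k^Td_{k-1}}{\|d_{k-1}\|^2},\qquad g_{k+1}=g_k-\Pi[Ad_k]g_k, \tag{2.2}$$

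*where $\theta_k:=1/\mu_k$. After a zero residual, all later residuals are set to zero.*

The first direction of a run is arbitrary, which will matter in Section 4. Put

$$G_k:=\|g_k\|^2,\qquad R_k:=g_k^TAg_k,\qquad N_k:=d_k^TAd_k,\qquad D_k:=G_k-G_{k+1},$$

and let $\phi_k\in[0,\pi]$ be the angle between $-g_k$ and $d_{k-1}$.

**Lemma 2.3.** *Let $k\ge1$ and $g_k\ne0$. Then $g_k^TAd_k=-R_k<0$. With $a_k:=R_k/\|Ad_k\|^2$, we have*

$$g_{k+1}=g_k+a_kAd_k,\qquad D_k=\|g_{k+1}-g_k\|^2=a_kR_k,\qquad N_k=R_k+\beta_k^2N_{k-1}, \tag{2.3}$$

$$-g_k^Td_k=G_k(1+\theta_k\cos^2\phi_k),\qquad \|d_k\|^2=G_k\big(1+(\theta_k^2+2\theta_k)\cos^2\phi_k\big). \tag{2.4}$$

*In particular,*

$$(1+\theta_k)^2G_k\cos^2\phi_k\le\|d_k\|^2\le(1+\theta_k)^2G_k. \tag{2.5}$$

*Proof.* The first claim and (2.3) follow from $g_k^TAd_{k-1}=0$ and $g_{k+1}^TAd_k=0$. The identities (2.4) follow from $d_k=-(I+\theta_k\Pi[d_{k-1}])g_k$, and they imply (2.5). □

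Thus runs are well defined, and the replacement in Step 3 does not occur. In the next two lemmas and the theorem, the weight is a constant $\mu>0$. We write

$$\theta:=\frac1\mu,\qquad \zeta:=\frac1{1+\theta}=\frac{\mu}{1+\mu}\in(0,1).$$

The first lemma shows that the direction stays close to $-g_k$ while the residual stagnates, and that $\beta_k$ then acts as a damping factor.

**Lemma 2.4.** *Let $k\ge1$ and $g_{k+1}\neq0$, and let $\eta_k$ be the angle between $g_k$ and $g_{k+1}$. Then*

$$\phi_{k+1}\le(1-\zeta)\phi_k+\eta_k,\qquad \eta_k^2\le\ln(G_k/G_{k+1}). \tag{2.6}$$

*If $\phi_k,\phi_{k+1}\le\pi/6$, then $0<\beta_{k+1}\le1-\zeta/2$.*

*Proof.* Let $\phi:=\min\{\phi_k,\pi-\phi_k\}$. If $\phi=\pi/2$, then $d_k=-g_k$. Otherwise, $d_k$ is obtained by multiplying the component of $-g_k$ along $d_{k-1}$ by $1/\zeta$. The angle between $d_k$ and $-g_k$ is then $\phi-\arctan(\zeta\tan\phi)$. By concavity of $\arctan$ on $[0,\infty)$, this is at most $(1-\zeta)\phi$. The triangle inequality for angles gives the first part of (2.6).

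Since $g_{k+1}^Tg_k=G_{k+1}$, we have $\eta_k\in[0,\pi/2)$ and $\cos^2\eta_k=G_{k+1}/G_k$. The second part follows from $\cos\eta\le e^{-\eta^2/2}$ on that interval.

Now let $\phi_k,\phi_{k+1}\le\pi/6$. Then $\beta_{k+1}>0$ because $\phi_{k+1}$ is acute. Moreover, $-g_{k+1}^Td_k=-g_k^Td_k-a_kN_k\le-g_k^Td_k$. Using (2.4) and $\cos^2\phi_k\ge3/4$, we obtain

$$1-\beta_{k+1}\ge\frac{1-\theta+2\theta\cos^2\phi_k}{1+(\theta^2+2\theta)\cos^2\phi_k}\ge\frac{1+\theta/2}{(1+\theta)^2}\ge\frac\zeta2.\qquad\square$$

By the last identity in (2.3), damping forces $R_k$ to be large on average. The decrease $D_k=a_kR_k$ could still be small, because $a_k$ can be tiny. Short steps are controlled by the quantity

$$J_k:=\|Ad_k\|\sqrt{\max\{X_{k+1},0\}},\qquad X_{k+1}:=g_{k+1}^TAg_k.$$

The next lemma shows that short steps require a large $J_k$, and that $J_k$ can grow only through a decrease of the residual.

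**Lemma 2.5.** *Let $k\ge1$ and $g_k\ne0$. Then*

$$J_k\le G_k/\zeta,\qquad R_k\le\zeta^{1/3}J_k+4\zeta^{-2/3}D_k. \tag{2.7}$$

*If also $g_{k+1}\ne0$ and $0<\beta_{k+1}\le1$, then*

$$J_{k+1}\le\frac{1+\beta_{k+1}}2J_k+9D_k. \tag{2.8}$$

*Proof.* The first bound follows from $X_{k+1}\le G_k$, $\|Ad_k\|\le\|d_k\|$ and (2.5). Write

$$a=a_k,\quad R=R_k,\quad x=\frac{X_{k+1}}R,\quad r=\frac{R_{k+1}}R,\quad \omega=1-2x+r.$$

The Cauchy–Schwarz inequality gives $x^2\le r$. Also, $\omega R=(g_{k+1}-g_k)^TA(g_{k+1}-g_k)\le D_k=aR$. Therefore

$$(1-x)^2\le\omega\le a,\qquad \|Ad_k\|^2X_{k+1}=xR^2/a. \tag{2.9}$$

If $a>1/4$, then $R<4D_k$. If $a\le1/4$, then $x\ge1/2$, so

$$R^2/a\le2J_k^2. \tag{2.10}$$

In this case $R^3\le2J_k^2D_k$, and the arithmetic–geometric mean inequality gives $R\le\frac23\zeta^{1/3}J_k+\frac23\zeta^{-2/3}D_k$. This proves (2.7).

For (2.8), put $\beta=\beta_{k+1}$. We use $g_{k+1}=\beta d_k-d_{k+1}$ and the relations $g_{k+2}^TAd_{k+1}=g_{k+1}^TAd_k=0$ to get

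$$X_{k+2}=\beta g_{k+2}^TAd_k=\beta a_{k+1}(Ad_{k+1})^TAd_k.$$

Since $Ad_k=(g_{k+1}-g_k)/a$ and $\|Ad_k\|^2=R/a$,

$$(Ad_{k+1})^TAd_k=-g_{k+1}^TA(Ad_k)+\beta\|Ad_k\|^2=(x+\beta-r)R/a.$$

As $a_{k+1}\|Ad_{k+1}\|^2=rR$, the number $Z:=\|Ad_{k+1}\|^2X_{k+2}$ satisfies

$$Z=\beta r(x+\beta-r)\frac{R^2}a=\big[\beta^2x+\beta(r-x)(\beta-r)\big]\frac{R^2}a, \tag{2.11}$$

and $J_{k+1}^2=\max\{Z,0\}$.

Suppose $a>1/4$. Since $x\le(1+r)/2$ and $\beta\le1$, we have $r(x+\beta-r)\le r(3-r)/2\le9/8$. Also $R^2/a=D_k^2/a^3\le64D_k^2$. Hence $J_{k+1}^2\le72D_k^2$, which gives (2.8).

Suppose $a\le1/4$. Since $r-x=(r-1+\omega)/2$, the inequality $vw\le(v+w)^2/4$ and (2.9) give

$$(r-x)(\beta-r)\le\frac{(\beta-1+\omega)^2}8\le\frac{(1-\beta)^2+a^2}4.$$

Here $xR^2/a=J_k^2>0$. Apply $\sqrt{v^2+w}\le v+w/(2v)$ with $v=\beta J_k$ to the resulting bound on (2.11), and then use (2.10):

$$J_{k+1}\le\beta J_k+\frac{R^2}{8aJ_k}\big((1-\beta)^2+a^2\big)\le\Big(\beta+\frac{(1-\beta)^2}4\Big)J_k+\frac{\sqrt{2a}}8D_k.$$

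The coefficient of $J_k$ equals $(1+\beta)^2/4\le(1+\beta)/2$, so (2.8) holds again. □

**Theorem 2.6.** *Let $P$ be given by (1.1), $c=0$ and $\mu_k\equiv\mu>0$. Put*

$$M:=\Big\lceil\frac4\zeta\ln(16K)\Big\rceil,\qquad E:=\min\Big\{\frac\zeta4,\ \frac{\zeta^{-4/3}}{64K}\Big\}. \tag{2.12}$$

*Every run satisfies $G_{j+3M}\le e^{-E}G_j$ for all $j\ge1$. Consequently, for $0<\varepsilon\le1/2$, Algorithm 1 reaches $\|g_k\|\le\varepsilon\|g_0\|$ within*

$$O\big((\zeta^{-2}+K\zeta^{1/3})\ln(2K)\ln(1/\varepsilon)\big) \tag{2.13}$$

*iterations, with an absolute implied constant. For $\mu=K^{-3/7}$, this is $O(K^{6/7}\ln(2K)\ln(1/\varepsilon))$.*

*Proof.* We may assume $G_j=1$. Suppose that $G_{j+3M}>e^{-E}$. Then $3/4<G_k\le1$ for $j\le k\le j+3M$, and

$$\sum_{k=j}^{j+3M-1}\eta_k^2\le E,\qquad\sum_{k=j}^{j+3M-1}D_k\le E.$$

The choice of $M$ gives $(1-\zeta/4)^M\le1/(16K)$ and $(1-\zeta)^M\le16^{-4}$. We use the three blocks of $M$ steps in turn.

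*The angle becomes small.* For $j+M\le k\le j+3M$, (2.6) and the Cauchy–Schwarz inequality yield

$$\phi_k\le\pi(1-\zeta)^M+\sum_{i=j}^{k-1}(1-\zeta)^{k-1-i}\eta_i\le\frac\pi{16^4}+\sqrt{\frac E\zeta}<\frac\pi6.$$

By Lemma 2.4, $0<\beta_k\le1-\zeta/2$ for $j+M<k\le j+3M$.

*The quantity $J_k$ becomes small.* For the same indices, (2.8) gives $J_k\le(1-\zeta/4)J_{k-1}+9D_{k-1}$. Since $J_{j+M}\le1/\zeta$,

$$J_k\le\frac1{16K\zeta}+9E\qquad(j+2M\le k<j+3M).$$

*The quantity $N_k$ becomes too small.* For $j+2M\le k<j+3M$, (2.3) and (2.7) give

$$N_k\le(1-\zeta/2)N_{k-1}+\zeta^{1/3}J_k+4\zeta^{-2/3}D_k.$$

By (2.5), $N_{j+2M-1}\le\zeta^{-2}$. Thus, at $l=j+3M-1$,

$$N_l\le\frac{\zeta^{-2}}{16K}+2\zeta^{-2/3}\Big(\frac1{16K\zeta}+9E\Big)+4\zeta^{-2/3}E\le\Big(\frac3{16}+\frac{22}{64}\Big)\frac{\zeta^{-2}}K=\frac{34}{64}\,\frac{\zeta^{-2}}K.$$

However, (2.5) also gives

$$N_l\ge\frac{\|d_l\|^2}K\ge\frac{\zeta^{-2}}KG_l\cos^2\phi_l\ge\frac{36}{64}\,\frac{\zeta^{-2}}K.$$

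This contradiction proves the first claim.

Since $G_1\le G_0$, a total of $1+3M\lceil2E^{-1}\ln(1/\varepsilon)\rceil$ iterations suffices, which is (2.13). For $\mu=K^{-3/7}$, use $\mu/2\le\zeta\le\mu$. □

The next observation identifies the most that variable weights can achieve.

**Proposition 2.7.** *Let $P$ be given by (1.1) and $c=0$. Choose $\mu_k$ so that $\mu_k\tau_k=G_k/R_k$. Then $\mu_k\in[1/K,K]$, and Algorithm 1 is the conjugate residual method. No choice of $c$, the weights and the step lengths along (1.2) gives a smaller residual at any iteration.*

*Proof.* The weight is a ratio of two Rayleigh quotients of $A$, so it lies in $[1/K,K]$.

We use the following standard facts [1–3]. The conjugate residual method has directions $d_0=-g_0$ and $d_k=-g_k+(R_k/R_{k-1})d_{k-1}$, with minimal residual steps. Its $k$th iterate minimizes $\|P(u)\|$ over

$$u_0+\operatorname{span}\{g_0,Ag_0,\dots,A^{k-1}g_0\}. \tag{2.14}$$

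Its residuals satisfy $g_k^TAg_i=0$ and $g_k^Tg_i=G_k$ for $i<k$.

Suppose that the two methods agree up to $u_k$. Then $d_{k-1}=-R_{k-1}\sum_{i<k}g_i/R_i$. With $S=\sum_{i<k}1/R_i$, it follows that $-g_k^Td_{k-1}=G_kR_{k-1}S$ and $N_{k-1}=R_{k-1}^2S$. Since $\tau_k=\|d_{k-1}\|^2/N_{k-1}$,

$$\beta_k=\frac{-g_k^Td_{k-1}}{\mu_k\tau_kN_{k-1}}=\frac{R_k}{R_{k-1}}.$$

The methods therefore agree by induction. Finally, for any parameters, $q_k\in\operatorname{span}\{g_k,g_{k-1},s_{k-1}\}$, so the $k$th iterate always lies in (2.14). □

## 3. Lower bounds on a collection of planar problems

We now allow any $c\ge0$ and any scaling of $A$. The weight has the form $\mu_k=\Phi(\tau_k)$, where $\Phi$ is positive and continuous on $[1/(L+c),1/(m+c)]$. This includes both choices made in [4]: the constant $1+\alpha$, and the weight $1/\tau_k$ used for signal recovery. The examples are zigzag orbits of period two, of the kind known for steepest descent [14].

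**Theorem 3.1.** *Let $P(u)=\operatorname{diag}(m,L)u$ and $K=L/m$. Assume one of the following.*

*(i) $\Phi\ge\mu>0$ and $K>\xi:=1+2/\mu$.*

*(ii) $c\ge3m$, $K\ge20$ and $\xi:=1$.*

*Then there is $u_0\ne0$ for which Algorithm 1 satisfies*

$$\|g_k\|\ge\frac12\Big(\frac{K-\xi}{K+\xi}\Big)^k\|g_0\|\qquad\text{for all }k\ge0. \tag{3.1}$$

*In particular, reaching $\|g_k\|\le\varepsilon\|g_0\|$ takes at least $\frac{K-\xi}{2\xi}\ln\frac1{2\varepsilon}$ iterations.*

*Proof.* Put $H:=(L+c)/(m+c)\in[1,K]$. For $p\in(0,1]$, let $z:=1/(Kp)$. Suppose that $s_{k-1}$ is a nonzero multiple of $(1,p)$ and that, after scaling, $g_k=(1,-z)$. Then $\widehat\gamma_{k-1}$ is parallel to $(1,Hp)$, and the weight is a continuous function $\widetilde\mu(p)$. By (2.1),

$$-q_k/\tau_k=\widetilde\mu(p)(1,-z)+\lambda_1(1,p)-\lambda_2(1,Hp),$$

where

$$\lambda_1=\frac{1-1/K}{1+p^2},\qquad\lambda_2=\frac{1-H/K}{1+H^2p^2},\qquad0\le\lambda_2\le\lambda_1<1.$$

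The first component of $-q_k$ is positive. Hence $q_k$ is a nonzero multiple of $(1,-p)$ exactly when

$$F(p):=\widetilde\mu(p)\Big(1-\frac1{Kp^2}\Big)+2\lambda_1-(1+H)\lambda_2=0.$$

At $p=1$ we have $(1+H)\lambda_2\le1-1/K=2\lambda_1$, so $F(1)>0$.

Let $p_0:=(K\xi)^{-1/2}<1$. In case (i), $F(p_0)\le-2+2\lambda_1<0$. In case (ii),

$$F(p_0)=\frac{2(K-1)}{K+1}-\frac{(1+H)(K-H)}{K+H^2}=-\frac{(H-1)\big[K(K-3)-(3K-1)H\big]}{(K+1)(K+H^2)}.$$

Here $c\ge3m$ gives $H\le(K+3)/4$, so the bracket is at least $(K^2-20K+3)/4>0$. Thus $F(p_0)\le0$.

In both cases $F$ has a zero $p\in[p_0,1)$. For this $p$ we have $z^2\le\xi/K<1$. Step 4 projects $g_k$ onto the line orthogonal to $(1,-Kp)$, which is spanned by $(1,z)$. Therefore

$$g_{k+1}=\frac{1-z^2}{1+z^2}(1,z),\qquad 1>\frac{\|g_{k+1}\|}{\|g_k\|}=\frac{1-z^2}{1+z^2}\ge\frac{K-\xi}{K+\xi}.$$

The step is nonzero, so the replacement in Step 3 is not used. The lines spanned by $s_k$ and $g_{k+1}$ are the mirror images, in the first axis, of those spanned by $s_{k-1}$ and $g_k$. This reflection commutes with $A$, so the same reduction occurs at every later step.

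To enter this orbit, choose $u_0$ with $g_0=(1,p)$. Then $s_0$ is parallel to $(1,p)$, the residual $g_1$ is parallel to $(1,-z)$, and

$$\frac{\|g_1\|}{\|g_0\|}=\frac{1-1/K}{\sqrt{(1+p^2)(1+z^2)}}\ge\frac12\cdot\frac{K-\xi}{K+\xi}.$$

This proves (3.1). The iteration count follows from $\ln\frac{K+\xi}{K-\xi}\le\frac{2\xi}{K-\xi}$. □

**Remark 3.2.** *The minimal residual iteration along $-g_k$ has worst-case factor $(K-1)/(K+1)$. By (i), a constant weight $\mu>1$ can at best divide the effective condition number by three. By (ii), a shift $c\ge3m$ removes even this gain when $K\ge20$. The experiments in [4] use $\mu=1.1$ and $c=0.01$, so both obstructions apply to these parameters once $m\le1/300$ and $K\ge20$. Within the class of Theorem 3.1, acceleration requires both $\inf\Phi\to0$ and $c<3m$ as $K\to\infty$.*

For $c=0$ and weights at least one, the order $K$ in Theorem 3.1 is exact.

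**Proposition 3.3.** *Let $P$ be given by (1.1), $c=0$ and $\mu_k\ge1$ for all $k$. Then Algorithm 1 satisfies $\|g_k\|\le e^{-9k/(32K)}\|g_0\|$.*

*Proof.* Take $L=1$ and assume $g_k\ne0$. Put $b_i:=N_i/\|d_i\|^2\ge1/K$ and $e_i:=R_i/N_i$, so that $e_0=1$. By (2.5) and $\theta_i\le1$,

$$|\beta_i|\|d_{i-1}\|=\theta_i\|g_i\||\cos\phi_i|\le\|d_i\|/2.$$

Then (2.3) gives $e_ib_i\ge b_i-b_{i-1}/4$ for $i\ge1$, and so $\sum_{i<k}e_ib_i\ge\frac34\sum_{i<k}b_i$.

Since $\|Ad_i\|^2\le N_i$ and $G_i\le\|d_i\|^2$, we have $D_i/G_i\ge e_i^2b_i$. The Cauchy–Schwarz inequality now yields

$$\ln\frac{G_0}{G_k}\ge\sum_{i<k}e_i^2b_i\ge\frac9{16}\sum_{i<k}b_i\ge\frac{9k}{16K}.\qquad\square$$

## 4. Application to nonlinear equations

Proposition 2.7 depends on orthogonality relations that reach back to the first step. The contraction in Theorem 2.6 holds after an arbitrary first direction. For this reason it carries over to nonlinear equations without periodic restarts.

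**Theorem 4.1.** *Let $P$ be continuously differentiable near a zero $\widehat u$. Suppose that $A:=P'(\widehat u)$ is symmetric with spectrum in $[m,L]\subset(0,\infty)$, and put $K=L/m$. Let $c=0$ and $\mu_k\equiv\mu>0$, and define $M,E$ by (2.12). For every $u_0$ sufficiently close to $\widehat u$, Algorithm 1 is well defined and, until it stops at $\widehat u$, satisfies*

$$\|g_k\|\le2\exp\Big(-\frac E4\Big\lfloor\frac k{3M+1}\Big\rfloor\Big)\|g_0\|. \tag{4.1}$$

*In particular, the iteration bound (2.13) holds.*

*Proof.* Choose a ball $B$ centred at $\widehat u$ on which

$$\|P(u)-P(v)-A(u-v)\|\le\tfrac m2\|u-v\|.$$

The left side is in fact $o(\|u-v\|)$ as $u,v\to\widehat u$. Suppose that the iterates up to $u_k$ lie in $B$. Then $\|u_k-\widehat u\|\le2\|g_k\|/m$. For $k\ge1$ we also have $0<\tau_k\le2/m$, so $\|q_k\|=O(\|g_k\|)$ by (2.1).

If $\|g_k\|>0$ is small, the trial points lie in $B$. Strong monotonicity on $B$ gives $g_k^Ty_k<0$ when $q_k=-g_k$, so Step 4 produces a nonzero step. Moreover, $\|y_k\|\ge m\|q_k\|/2$, whence $\|s_k\|\le2\|g_k\|/m$ and $u_{k+1}\in B$. Uniformly as $\|g_k\|\to0$, both $\Pi[y_k]$ and $\Pi[\widehat\gamma_k]$ differ from $\Pi[Aq_k]$ by $o(1)$, and

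$$g_{k+1}=g_k-\Pi[Aq_k]g_k+o(\|g_k\|). \tag{4.2}$$

In particular, $\|g_{k+1}\|\le(1+o(1))\|g_k\|$. Hence, if $u_0,\dots,u_j\in B$ and $\|g_j\|$ is small, the next $3M+1$ iterates lie in $B$ and have residuals at most $2\|g_j\|$.

We claim that, below a sufficiently small threshold for $\|g_j\|$, either the algorithm stops or

$$\|g_{j+3M+1}\|\le e^{-E/4}\|g_j\|. \tag{4.3}$$

Otherwise, there is a sequence of violations with $\|g_j\|\to0$. Pass to a subsequence along which

$$\frac{g_{j+i}}{\|g_j\|}\to\bar g_i\quad(0\le i\le3M+1),\qquad \frac{q_{j+i}}{\|q_{j+i}\|}\to\bar q_i\quad(0\le i\le3M).$$

By (4.2), $\bar g_{i+1}=\bar g_i-\Pi[A\bar q_i]\bar g_i$. The norms $\|\bar g_i\|$ are therefore nonincreasing and lie in $[e^{-E/4},1]$. Also, $\bar g_i^TA\bar q_{i-1}=0$.

For $1\le i\le3M$, the vector (2.1) at index $j+i$, divided by $\mu\tau_{j+i}\|g_j\|$, converges to

$$\bar d_i:=-\bar g_i-\theta\,\Pi[\bar q_{i-1}]\bar g_i.$$

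Since $\bar g_i^TA\bar d_i=-\bar g_i^TA\bar g_i\ne0$, the replacement in Step 3 is eventually not used at these indices. Thus $\bar q_i$ is parallel to $\bar d_i$, and the limits form a run with $\bar d_0:=\bar q_0$. Theorem 2.6 gives $\|\bar g_{3M+1}\|\le e^{-E/2}$, a contradiction.

Applying (4.3) at the multiples of $3M+1$ proves (4.1). □

If $\widehat u$ is interior to a convex feasible set, then all iterates are feasible when $u_0$ is close enough to $\widehat u$.

## 5. Conclusions

With minimal residual steps on symmetric positive definite systems, the DFP-like direction of [4] with a constant weight cannot be accelerated while either $\mu>1$ or $c\ge3m$. Once both safeguards are removed, a constant weight gives the order $K^{6/7}\ln(2K)$, and a variable weight gives the conjugate residual method.

The best exponent for a constant weight is not determined here. It lies between the Krylov value $1/2$ and $6/7$, and the numerical constants in Theorem 2.6 are too large to predict practical performance. The lower bounds do not cover arbitrary sequences of weights. The upper bounds do not cover nonsymmetric Jacobians, active constraints or the hyperplane projection step.

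## References

1. E. Stiefel, Relaxationsmethoden bester Strategie zur Lösung linearer Gleichungssysteme, *Comment. Math. Helv.*, **29** (1955), 157–179.
2. Y. Saad, *Iterative methods for sparse linear systems*, 2nd ed., SIAM, 2003.
3. A. Greenbaum, *Iterative methods for solving linear systems*, SIAM, 1997.
4. A. M. Awwal, P. Kumam, K. Sitthithakerngkiet, A. M. Bakoji, A. S. Halilu, I. M. Sulaiman, Derivative-free method based on DFP updating formula for solving convex constrained nonlinear monotone equations and application, *AIMS Math.*, **6** (2021), 8792–8814.
5. M. V. Solodov, B. F. Svaiter, A globally convergent inexact Newton method for systems of monotone equations, In: *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, Springer, 1998, 355–369.
6. Y. Ou, L. Li, A unified convergence analysis of the derivative-free projection-based method for constrained nonlinear monotone equations, *Numer. Algorithms*, **93** (2023), 1639–1660.
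7. M. Kimiaei, S. Shabani, M. Breuß, Subspace methods for min-max problems, arXiv:2609.17375, 2026.
8. D. F. Shanno, Conjugate gradient methods with inexact searches, *Math. Oper. Res.*, **3** (1978), 244–256.
9. T. G. Kolda, D. P. O'Leary, L. Nazareth, BFGS with update skipping and varying memory, *SIAM J. Optim.*, **8** (1998), 1060–1083.
10. H. Crowder, P. Wolfe, Linear convergence of the conjugate gradient method, *IBM J. Res. Dev.*, **16** (1972), 431–433.
11. M. J. D. Powell, Some convergence properties of the conjugate gradient method, *Math. Program.*, **11** (1976), 42–49.
12. B. T. Polyak, Some methods of speeding up the convergence of iteration methods, *USSR Comput. Math. Math. Phys.*, **4** (1964), 1–17.
13. Y. H. Dai, L. Z. Liao, New conjugacy conditions and related nonlinear conjugate gradient methods, *Appl. Math. Optim.*, **43** (2001), 87–101.
14. H. Akaike, On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method, *Ann. Inst. Statist. Math.*, **11** (1959), 1–16.
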